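\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}

\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\tr{\operatorname{tr}}
\def\E{\mathbb{E}}
\def\Rm{R_{MAC}}

\begin{document}

\title{The Source Power Needed for Full Cooperation in a Vector Gaussian Parallel Relay Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a multi-antenna source that reaches a destination with $N\ge2$ antennas through $K\ge N+2$ single-antenna relays, each of power $P_r$. The first hop has rank $K$, and any $N$ columns of the second hop matrix are linearly independent. We ask how large the source power $P_s$ must be for the capacity to equal the rate of fully cooperating relays. With two relays, Decode-and-Forward (DF) reaches that rate with $P_s=O(P_r)$, and the cut-set bound permits the same for every $K$. We show that, as $P_r\to\infty$, a source power $O(P_r)$ suffices if and only if the $\tau=(N-1)(K-N-1)$ cross ratios of the second hop are algebraic numbers. For almost every second hop, the least source power is $P_r\exp(\Theta((\log P_r)^{\tau/(\tau+1)}))$, and we find the corresponding order when a rate loss below $1/P_r$ is tolerated. The converse holds for all codes. It follows that no formula optimizing log-determinants over finitely many real parameters gives the capacity of the network with four relays.
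\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} capacity of the Gaussian parallel relay network has been open since the work of Schein \cite{Schein}. It lies within a constant of the cut-set bound \cite{ADT,LKK}, although that bound is not tight for relay networks in general \cite{WuOzgur,EGN,GLL}. When the first hop consists of bit pipes, correlated relay codewords and improved converses were studied in \cite{TraskovKramer,KangLiuChong,SBK} for two relays, and in \cite{SBKS} for symmetric networks with a single-antenna destination. Lattice precoding for distributed antennas was proposed in \cite{HongCaire}. Recently, a Gaussian network with many relays and a noncomputable capacity was constructed in \cite{Wydaeghe}.

Kim and Chung \cite{KimChung} studied two single-antenna relays between a multi-antenna source and a multi-antenna destination. They found the relay correlation that maximizes the rate $\Rm$ of the multiple access channel (MAC) in the second hop. They also showed that DF with one common and two private messages achieves $\Rm$, and hence the capacity, once the first hop is strong enough. For a first hop of full rank, their condition holds as soon as the source power $P_s$ exceeds a constant multiple of the relay power $P_r$.

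In this paper, we determine how far that result extends to more relays. We take $N\ge2$ destination antennas, $K\ge N+2$ relays, a first hop of rank $K$, a second hop in general position, and large $P_r$. The DF scheme then needs $P_s=\Omega(P_r^N)$ to reach $\Rm$, while the cut-set bound asks only for $P_s=\Omega(P_r)$. The true answer depends on the $\tau=(N-1)(K-N-1)$ cross ratios of the second hop. If all are algebraic, the cut-set bound has the right order. If one is transcendental, no code reaches $\Rm$ with $P_s=O(P_r)$. For almost every second hop, the least source power $P_s^*$ that gives a rate loss of at most $\epsilon\in[0,1/P_r)$ satisfies
\[
\log\frac{P_s^*}{P_r}=\Theta\big(m^{\tau/(\tau+1)}\big)+O(1),\qquad
m=\min\Big\{\log P_r,\ \log\frac1{\epsilon P_r}\Big\}.
\]
The rate losses in question are small, so constant-gap results do not detect this effect. To our knowledge, no earlier converse shows that $P_s^*/P_r$ is unbounded.

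The reason is as follows. To reach $\Rm$, the $K$ relay signals must be close to $K$ prescribed linear forms in $N$ streams. If $P_s$ is comparable to $P_r$, each form can carry little more information than a single stream. The codebook must then be nearly closed under addition and under multiplication by the cross ratios. For finite sets, Conlon and Lim \cite{ConlonLim} proved that $|A+\lambda A|\ge e^{c\sqrt{\log|A|}}|A|$ for transcendental $\lambda$, matching a construction of Konyagin and {\L}aba \cite{KonyaginLaba}. That theorem does not apply here, because relay signals satisfy the linear relations only approximately, and because the bound must be linear in the block length.

We prove instead a differential entropy inequality that does not depend on the dimension. Its proof uses the fibring inequality and the minimization idea of Gowers, Green, Manners and Tao \cite{GGMT}, and is close to the way Raghavan \cite{Raghavan} bounds iterated sums. Our codes use the sets of \cite{KonyaginLaba}, which resemble the constellations of real interference alignment \cite{Motahari}, and a dual of these sets. A dependence on the arithmetic of the channel gains is known for interference channels \cite{EtkinOrdentlich}, where rational gains are harmful. Here they are helpful.

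Section II gives the model and the optimal relay correlation. Section III proves the capacity upper bound, and Section IV gives the codes. Section V combines them and compares the result with DF and the cut-set bound. Section VI concludes.

\section{System Model}

The signals received by the relays and the destination are
\[
y_{rk}=\mathbf g_k\mathbf x_s+n_{rk}\quad(1\le k\le K),\qquad
\mathbf y_d=\mathbf H\mathbf x_r+\mathbf n_d,
\]
where
\begin{itemize}
\item $\mathbf x_s\in\mathbb C^M$ has expected average power at most $P_s$, and each entry $x_{rk}$ of $\mathbf x_r\in\mathbb C^K$ has expected average power at most $P_r$;
\item $\mathbf G\in\mathbb C^{K\times M}$, with rows $\mathbf g_k$, has rank $K$;
\item $\mathbf H\in\mathbb C^{N\times K}$, with $N\ge2$ and $K\ge N+2$, has columns $\mathbf h_k$, any $N$ of which are linearly independent;
\item all noise entries are independent $\mathcal{CN}(0,1)$.
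\end{itemize}
These assumptions hold throughout. Codes and the capacity $C$ are defined as in \cite{KimChung}. In particular, each relay sends an arbitrary function of its past observations.

We use the following notation.
\begin{itemize}
\item Logarithms are natural, and $\ell=\log P_r$. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy.
\item The positive constants $c,c',c_1,\dots$, and those implied by $O$, $\Omega$ and $\Theta$, depend only on $\mathbf G$ and $\mathbf H$. The values of $c$ and $c'$ may change between occurrences. We always assume that $P_r$ exceeds such a constant.
\item $[\,\cdot\,]$ rounds each entry to a nearest Gaussian integer.
\end{itemize}
The multiple access cut gives
\[
C\le\Rm(P_r)=\max_{\mathbf Q\succeq0,\ Q_{kk}\le P_r}\log\det(\mathbf I+\mathbf{HQH}^\dag)=N\ell+O(1).
\]

\begin{definition}
For $\epsilon\ge0$, the threshold $P_s^*(P_r,\epsilon)$ is the infimum of the source powers for which $C\ge\Rm(P_r)-\epsilon$.
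\end{definition}

Multiply $\mathbf H^\dag$ on the right by the inverse of its top $N\times N$ block. By Cramer's rule, the last $K-N$ rows of the result have no zero entry. Rescaling rows and columns gives
\[
\mathbf H^\dag=\mathbf D_0\mathbf V\mathbf T_0,
\]
where $\mathbf D_0$ is diagonal and $\mathbf D_0,\mathbf T_0$ are invertible. The first $N$ rows of $\mathbf V=(v_{ki})$ form the identity, row $N+1$ consists of ones, and $v_{k1}=1$ for $k>N$. We write $\mathbf v_k$ for the $k$th row.

\begin{definition}
The cross ratios $\lambda=(\lambda_1,\dots,\lambda_\tau)$ of $\mathbf H$ are the remaining $\tau=(N-1)(K-N-1)$ entries of $\mathbf V$.
\end{definition}

\begin{example}\label{ex:four}
The smallest case is $N=2$, $K=4$, where $\tau=1$. For real $\lambda\ne0,1$, the matrix
\[
\mathbf H=\begin{bmatrix}1&0&1&1\\0&1&1&\lambda\end{bmatrix}
\]
has cross ratio $\lambda$.
\end{example}

\begin{definition}
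Let $t\ge1$ be an integer. A polynomial $p\in\mathbb Z[z_1,\dots,z_\tau]$ has size at most $t$ if its degree in each variable is at most $t$ and the absolute values of its coefficients sum to at most $2^t$. We call $\lambda$ Diophantine if there is a $c$ such that
\begin{equation}\label{eq:dioph}
|p(\lambda)|\ge\exp(-ct^{\tau+1})
\end{equation}
for every $t$ and every nonzero $p$ of size at most $t$.
\end{definition}

Condition \eqref{eq:dioph} says that $\lambda$ has transcendence type $\tau+1$. It holds for Lebesgue almost every $\lambda\in\mathbb C^\tau$ by a theorem of Amoroso \cite{Amoroso}, which extends work of Nesterenko \cite{Nesterenko}. It holds for almost every $\lambda\in\mathbb R^\tau$ by a theorem of Mikhailov \cite{Mikhailov}. By Fubini's theorem, almost every complex $\mathbf H$ and almost every real $\mathbf H$ has Diophantine cross ratios.

The next lemma plays the role of the optimal correlation lemma of \cite{KimChung}. The best relay signals lie in an $N$-dimensional subspace. This subspace varies with $P_r$, but only through a rescaling of the coordinates.

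\begin{lemma}[Optimal correlation]\label{lem:corr}
There is a diagonal matrix $\mathbf D$, depending on $P_r$, with the following properties.
\begin{enumerate}
\item The matrices $\mathbf D$ and $\mathbf F=\mathbf{HDV}$ and their inverses have norm $O(1)$. Thus every $\mathbf x\in\mathbb C^K$ decomposes as
\begin{equation}\label{eq:decomp}
\mathbf x=\mathbf{DVs}+\mathbf x^\perp,\qquad \mathbf s=\mathbf F^{-1}\mathbf{Hx},\qquad \mathbf H\mathbf x^\perp=0.
\end{equation}
\item $\Rm$ is attained by $\mathbf Q=\mathbf{DV}\mathbf K_0\mathbf V^\dag\mathbf D^\dag$, where the eigenvalues of $\mathbf K_0\succ0$ are $\Theta(P_r)$.
\item Every random $\mathbf x$ with $\E|x_k|^2\le P_r$ for all $k$ satisfies
\begin{equation}\label{eq:stab}
\log\det(\mathbf I+\mathbf H\,\E[\mathbf{xx}^\dag]\mathbf H^\dag)\le\Rm-c\,\E\|\mathbf x^\perp\|^2/P_r.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
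See the Appendix.
\end{IEEEproof}

\section{Capacity Upper Bound}

In this section, we prove two entropy lemmas and apply them to an arbitrary code. We use two standard inequalities \cite{KM,MK}. For independent random vectors,
\begin{equation}\label{eq:KV}
h(X+Y+Z)+h(Y)\le h(X+Y)+h(Y+Z).
\end{equation}
Also, the Ruzsa distance $d(X,Y)=h(X-Y)-\frac12h(X)-\frac12h(Y)$, evaluated with $X$ and $Y$ independent, satisfies the triangle inequality. This distance is symmetric. It is unchanged if either argument is translated, or if both are multiplied by the same nonzero number.

\subsection{Multiplication by a Polynomial}

Let $X\in\mathbb C^n$ have finite second moment and finite differential entropy, and let $X'$ be an independent copy. Define
\[
\sigma_a(X)=h(X+aX')-h(X)\ge0,\qquad \Psi(X)=\sum_{g\in\mathcal G}\sigma_g(X),
\]
where $\mathcal G$ is the list $(-1,-\lambda_1,\dots,-\lambda_\tau)$. Both depend only on the law of $X$.

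\begin{lemma}\label{lem:poly}
If $p$ has size at most $t$, then $\sigma_{p(\lambda)}(X)\le4(\tau+3)\,t\,\Psi(X)$.
\end{lemma}

\begin{IEEEproof}
Let $L=(\tau+2)t+1$. For side information $U$ with $I(X;U)<\infty$, let $(X',U')$ be an independent copy of $(X,U)$, and set
\[
\Psi(X|U)=\sum_{g\in\mathcal G}\big[h(X+gX'|U,U')-h(X|U)\big],\qquad
\Phi(X|U)=\Psi(X|U)-\frac{h(X|U)}L.
\]
Since $\Phi(X|U)\ge-h(X)/L$, we can fix $U$ for which $\Phi(X|U)$ is within $\eta>0$ of its infimum. Comparison with a constant $U$ gives
\begin{equation}\label{eq:min}
L\Psi(X|U)+I(X;U)\le L(\Psi(X)+\eta).
\end{equation}
Let $(X_j,U_j)$ be independent copies of $(X,U)$. We write $\mathbf U$ for the side information of all copies in use.

First, we bound $\Phi$ on linear forms. Let $B_j=X_1+b_2X_2+\dots+b_jX_j$ with arbitrary complex coefficients. The chain rule gives
\[
h(B_{j-1}|\mathbf U)+h(X|U)=h(B_j|\mathbf U)+h(X_j|B_j,\mathbf U).
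\]
All terms are finite. Apply the same identity to the variables $X_i+gX_i'$. In its last term, conditioning on $(B_j,B_j')$ in place of $B_j+gB_j'$ can only reduce the entropy. Combining these relations, we get
\[
\Phi(B_{j-1}|\mathbf U)+\Phi(X|U)\ge\Phi(B_j|\mathbf U)+\Phi(X_j|B_j,\mathbf U).
\]
The pair $(B_j,\mathbf U)$ is admissible side information for $X_j$, so the last term is at least $\Phi(X|U)-\eta$. By induction, $\Phi(B_j|\mathbf U)\le\Phi(X|U)+j\eta$, that is,
\begin{equation}\label{eq:forms}
\Psi(B_j|\mathbf U)\le\Psi(X|U)+\frac{h(B_j|\mathbf U)-h(X|U)}L+j\eta.
\end{equation}

Next, we build one large form. Let $g_1,\dots,g_L$ consist of $t$ copies of each of $-\lambda_1,\dots,-\lambda_\tau$ and $2t+1$ copies of $-1$. Let $B^{(0)}=X$, and let $B^{(i)}$ be $B^{(i-1)}$ plus $g_i$ times an independent copy of $B^{(i-1)}$. Put $\Gamma_i=h(B^{(i)}|\mathbf U)-h(X|U)$. By \eqref{eq:forms},
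\[
\Gamma_i\le\Gamma_{i-1}+\Psi(B^{(i-1)}|\mathbf U)\le(1+1/L)\Gamma_{i-1}+\Psi(X|U)+2^L\eta.
\]
Since $\Gamma_0=0$ and $(1+1/L)^L-1<2$,
\begin{equation}\label{eq:Gamma}
\Gamma_L\le2L\big(\Psi(X|U)+2^L\eta\big).
\end{equation}
In $B=B^{(L)}$, each signed monomial in $\lambda$ of degree at most $t$ in each variable is the coefficient of at least $4^t$ copies of $X$.

Finally, we show that $B$ hides $p(\lambda)X'$. The increments
\[
e_q=h(X_1+\dots+X_{q+1}|\mathbf U)-h(X_1+\dots+X_q|\mathbf U)
\]
are nonincreasing by \eqref{eq:KV}. Take $q=2^t$. Since $B$ contains $q+1$ copies with coefficient one, we have $qe_q\le e_1+\dots+e_q\le\Gamma_L$. Write $p$ as a sum of at most $q$ signed monomials, with repetition. Assign to each summand its own group of $q$ copies in $B$ that have this summand as coefficient. For each group, form $X'$ plus the sum of its members. These observations are independent given $(X',\mathbf U)$, and each has conditional mutual information $e_q$ with $X'$. Together with the unused copies, they determine $B+p(\lambda)X'$. Hence
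\[
h(B+p(\lambda)X'|\mathbf U)-h(B|\mathbf U)=I(X';B+p(\lambda)X'|\mathbf U)\le qe_q\le\Gamma_L.
\]
Removing independent summands from $B$ gives $h(X+p(\lambda)X'|U,U')\le h(X|U)+2\Gamma_L$. Dropping the conditioning on the left costs at most $2I(X;U)$, so
\[
\sigma_{p(\lambda)}(X)\le I(X;U)+2\Gamma_L.
\]
Now use \eqref{eq:min} and \eqref{eq:Gamma}, and let $\eta\to0$. The result is $\sigma_{p(\lambda)}(X)\le4L\Psi(X)$.
\end{IEEEproof}

\begin{remark}
For a constant polynomial, this is an entropy form of Bukh's logarithmic bound for integer dilates \cite{Bukh}. Treating the monomials one at a time, as is done for Shannon entropy in \cite{TaoSlopes}, gives a factor of order $t^{\tau+1}$ in place of $t$. That factor would yield no growth of $P_s^*/P_r$ for Diophantine $\lambda$.
\end{remark}

\subsection{From the Relay Signals to a Single Stream}

Lemma \ref{lem:poly} concerns independent copies, whereas the streams of a code are dependent. We pass from one to the other by the entropic Balog--Szemer\'edi--Gowers argument \cite{TaoSumset,KM}, applied to all the linear forms at once.

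\begin{lemma}\label{lem:bsg}
Let $S=(S_1,\dots,S_N)$, with $S_i\in\mathbb C^n$, have finite second moment. Suppose that for some real $\mu$ and some $\kappa\ge1$,
\[
h(\mathbf v_kS)\le\mu+n\kappa\quad(1\le k\le K),\qquad h(S)\ge N\mu-n\kappa,
\]
where $\mathbf v_kS=\sum_iv_{ki}S_i$. Then there is a random variable $T$ with $I(S_1;T)=O(n\kappa)$ such that the conditional law $\pi_1$ of $S_1$ given $T$ satisfies $\E\Psi(\pi_1)=O(n\kappa)$.
\end{lemma}

\begin{IEEEproof}
For $k>N$ and $i\ne j$, let $F_{kij}=(\mathbf v_kS,(S_l)_{l\ne i,j})$. Its entropy is at most $(N-1)(\mu+n\kappa)$, and $(S_i,F_{kij})$ is a fixed invertible linear image of $S$. Thus
\begin{equation}\label{eq:fiber}
h(S_i|F_{kij})\ge\mu-O(n\kappa).
\end{equation}
For each $i$, choose $j\ne i$, and put $F_i=F_{N+1,i,j}$ and $R=(S_l)_{l\ne i,j}$. Let $S'$ be a conditionally independent copy of $S$ given $F_i$. Then $\Delta=S_i-S_i'=S_j'-S_j$, and submodularity gives
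\[
h(\Delta|R)+h(\Delta,S_i,S_j|R)\le h(\Delta,S_i|R)+h(\Delta,S_j|R)\le2h(S_i)+2h(S_j).
\]
The second term on the left equals $h(S_i,S_j|R)+h(S_i|F_i)$, which is at least $3\mu-O(n\kappa)$. Therefore
\begin{equation}\label{eq:doubling}
h(S_i-S_i'|F_i)\le h(\Delta|R)\le\mu+O(n\kappa).
\end{equation}

Now generate $\mathbf T=(T_1,\dots,T_N)$ with components independent given $S$, where $T_i$ is drawn from the conditional law of $F_i$ given $S_i$. By \eqref{eq:fiber},
\[
I(S;\mathbf T)\le\sum_iI(S_i;F_i)=O(n\kappa).
\]
Let $\pi_i$ be the conditional law of $S_i$ given $T_i$.

Fix $k>N$ and $i\ge2$, and write $a=v_{ki}$ and $F=F_{k1i}$. For $l\in\{1,i\}$, let $\pi_l'$ be the conditional law of $S_l$ given $(\mathbf T,F)$. By \eqref{eq:fiber},
\[
h(S_l|\mathbf T,F)\ge h(S_l|F)-I(S;\mathbf T)\ge\mu-O(n\kappa).
\]
Draw $Y$ from $\pi_l$, independently of everything else given $T_l$. Since conditioning reduces entropy, \eqref{eq:doubling} gives
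\[
\E\,d(\pi_l',\pi_l)\le h(S_l-Y|T_l)-h(S_l|\mathbf T,F)=O(n\kappa).
\]
The variable $F$ determines $S_1+aS_i$. Hence $\pi_1'$ is a translate of $-a\pi_i'$, the image of $\pi_i'$ under multiplication by $-a$. The triangle inequality gives $\E\,d(\pi_1,-a\pi_i)=O(n\kappa)$. The case $k=N+1$ of this bound, scaled by $a$, gives $\E\,d(a\pi_1,-a\pi_i)=O(n\kappa)$. Consequently,
\[
\E\,\sigma_{-a}(\pi_1)=\E\,d(\pi_1,a\pi_1)+n\log|a|=O(n\kappa).
\]
As $k$ and $i$ vary, $-a$ runs through all of $\mathcal G$. Take $T=T_1$.
\end{IEEEproof}

\subsection{The Bound}

\begin{theorem}[Capacity upper bound]\label{th:upper}
Let $\kappa=1+\max\{0,\log(P_s/P_r)\}$. There is a constant $c_1>0$ such that the following statements hold.
\begin{enumerate}
\item If $P_s\le c_1P_r$, then $C\le\Rm-1/P_r$.
\item If $p$ has size at most $t$, $\delta=|p(\lambda)|\in(0,1]$, and $t\kappa\le c_1\min\{\ell,\log\delta^{-2}\}$, then
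\[
C\le\Rm-\delta^2/P_r.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $C>\Rm-\delta^2/P_r$, with $\delta=1$ in part 1. By Fano's inequality, there is a code of some length $n$ whose message $W$ satisfies $I(W;\mathbf y_d)\ge n(\Rm-\delta^2/P_r)$. In this proof, signals denote whole blocks, and $Z,Z'$ denote fresh arrays of independent $\mathcal{CN}(0,1)$ entries.

Decompose $\mathbf x_r$ as in \eqref{eq:decomp}. Then $\mathbf y_d=\mathbf{Fs}+\mathbf n_d$ and $\E\|\mathbf s\|^2=O(nP_r)$. The Gaussian entropy bound and \eqref{eq:stab}, applied at a uniformly chosen time, give
\[
I(W;\mathbf y_d)+I(\mathbf s;\mathbf y_d|W)=I(\mathbf x_r;\mathbf y_d)\le n\Rm-c\,\E\|\mathbf x_r^\perp\|^2/P_r.
\]
It follows that
\begin{equation}\label{eq:near}
\E\|\mathbf x_r^\perp\|^2=O(n\delta^2),\qquad I(\mathbf s;\mathbf y_d|W)\le n\delta^2.
\end{equation}

Let $S=\mathbf s+\delta Z$. We verify the hypotheses of Lemma \ref{lem:bsg} with $\mu=n\log(\pi e\delta^2P_r)$. One can simulate $S$ from $O(\delta^{-2})$ copies of $\mathbf y_d$ with independent noises, by averaging, applying $\mathbf F^{-1}$, and adding noise. Hence $I(\mathbf s;S|W)=O(n)$ by \eqref{eq:near}. Next,
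\[
\mathbf v_kS-x_{rk}/D_{kk}=\delta\mathbf v_kZ-x_{rk}^\perp/D_{kk}
\]
has second moment $O(n\delta^2)$, and $\delta\mathbf v_kZ$ is independent of $(W,\mathbf x_r)$. Thus $I(W;\mathbf v_kS|x_{rk})=O(n)$. Also, $I(W;x_{rk})\le I(W;y_{rk})\le n\log(1+P_s\|\mathbf g_k\|^2)$. These three bounds give
\begin{align}
h(\mathbf v_kS)&=I(W;\mathbf v_kS)+I(\mathbf s;\mathbf v_kS|W)+n\log(\pi e\delta^2\|\mathbf v_k\|^2)\nonumber\\
&\le\mu+n\log\frac{1+P_s}{P_r}+O(n).\label{eq:marg}
\end{align}
In the other direction, \eqref{eq:KV} gives
\[
h(\mathbf F^{-1}\mathbf y_d)\le h(\mathbf s+Z+\mathbf F^{-1}\mathbf n_d)\le h(\mathbf s+Z)+O(n),
\]
so that
\begin{equation}\label{eq:coarse}
h(\mathbf s+Z)\ge nN\ell-O(n).
\end{equation}
Since $\delta\le1$, we have $I(\mathbf s;S)\ge I(\mathbf s;\mathbf s+Z)$, and therefore $h(S)\ge N\mu-O(n)$. Comparing this with the sum of \eqref{eq:marg} over $k\le N$ gives $P_s=\Omega(P_r)$. This proves part 1.

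For part 2, apply Lemma \ref{lem:bsg} with $O(\kappa)$ in place of $\kappa$. Let $X=S_1$, let $X'$ be a conditionally independent copy given $T$, and put $\alpha=p(\lambda)$. Lemma \ref{lem:poly}, applied for each value of $T$, gives
\begin{equation}\label{eq:up}
h(X+\alpha X'|T)\le h(X|T)+O(nt\kappa)\le\mu+O(nt\kappa).
\end{equation}

We now bound the same entropy from below. Each of the $N$ components of $\mathbf s+Z$ has entropy at most $n\ell+O(n)$. By \eqref{eq:coarse} and $I(X;T)=O(n\kappa)$,
\begin{equation}\label{eq:one}
h(X+Z|T)\ge n\ell-O(n\kappa).
\end{equation}
Let $Y=\alpha(X'+Z')$. Since $X$ already contains Gaussian noise of variance $|\alpha|^2$, we have $h(X+\alpha Z')\le h(X)+n\log2$. Hence, by \eqref{eq:KV},
\begin{equation}\label{eq:smooth}
h(X+Y|T)-h(X+\alpha X'|T)\le h(X+\alpha Z'|T)-h(X|T)=O(n\kappa).
\end{equation}
Apply \eqref{eq:KV} once more, and use \eqref{eq:one} for both $X$ and $X'$:
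\begin{align*}
h(X+Y|T)&\ge h(X+Y+Z|T)+h(Y|T)-h(Y+Z|T)\\
&\ge n\ell+n(\ell+\log\delta^2)-n\log(1+\delta^2P_r)-O(n\kappa)\\
&\ge\mu+n\min\{\ell,\log\delta^{-2}\}-O(n\kappa).
\end{align*}
Together with \eqref{eq:up} and \eqref{eq:smooth}, this gives $\min\{\ell,\log\delta^{-2}\}=O(t\kappa)$. For small enough $c_1$, this contradicts the hypothesis.
\end{IEEEproof}

\section{Decode-and-Forward with Structured Codewords}

In this section, each relay decodes a common message and a compressed description of its own codeword. We first give a general rate and then choose the input distribution. We use the standard fact that a random Gaussian integer with second moment $b$ has entropy at most $\log(1+b)+O(1)$. In particular,
\begin{equation}\label{eq:round}
H([\mathbf a]\,|\,\mathbf b)=O(1)\quad\text{if }\mathbf a,\mathbf b\in\mathbb C^N\text{ and }\E\|\mathbf a-\mathbf b\|^2=O(1).
\end{equation}

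\subsection{Achievable Rate}

A discrete constellation alone does not produce the Gaussian output needed for $\Rm$. We let the common message carry a dither that removes this loss.

\begin{theorem}\label{th:scheme}
Let $0\le\delta\le1$ and $\kappa\ge1$. Let $(\mathbf s,\mathbf q,\Theta)$ be jointly distributed, where $\mathbf s\in\mathbb C^N$ and $\mathbf q\in\mathbb C^K$ is discrete with finite entropy. Suppose that for all $i$ and $k$,
\[
\E|s_i|^2\le P_r,\quad |q_k-\mathbf v_k\mathbf s|\le\delta,\quad
H(q_k|\Theta)\le\ell+\kappa,\quad H([\mathbf s]\,|\,\Theta)\ge N\ell-\kappa.
\]
There is a constant $c_2$ such that $P_s\ge c_2e^{2\kappa}P_r$ implies $C\ge\Rm-c_2\delta^2/P_r$.
\end{theorem}

\begin{IEEEproof}
Take $P_r/2\le P'<P_r-c\delta^2$, and apply Lemma \ref{lem:corr} at power $P'$. By \eqref{eq:decomp}, $\mathbf{Dq}=\mathbf{DV}\tilde{\mathbf s}+\mathbf e$, where $\mathbf{He}=0$ and both $\|\tilde{\mathbf s}-\mathbf s\|$ and $\|\mathbf e\|$ are $O(\delta)$. Let $\mathbf s_0\sim\mathcal{CN}(0,\mathbf K_0)$ be independent of $(\mathbf s,\mathbf q,\Theta)$. Define the common signal and the relay input by
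\[
\mathbf u=(\Theta,\ \mathbf s_0-\tilde{\mathbf s}),\qquad
\mathbf x_r=\mathbf{DV}(\mathbf s_0-\tilde{\mathbf s})+\mathbf{Dq}=\mathbf{DV}\mathbf s_0+\mathbf e.
\]
Then $x_{rk}$ is a function of $(\mathbf u,q_k)$, and $\E|x_{rk}|^2<P_r$ if $c$ is large enough. Moreover, $\mathbf y_d=\mathbf F\mathbf s_0+\mathbf n_d$, so $I(\mathbf u,\mathbf q;\mathbf y_d)=\Rm(P')$.

Let $\mathbf w=\mathbf s_0-\E[\mathbf s_0|\mathbf y_d]$. This Gaussian vector is independent of $(\mathbf y_d,\mathbf s,\mathbf q,\Theta)$. The eigenvalues of its covariance $(\mathbf K_0^{-1}+\mathbf F^\dag\mathbf F)^{-1}$ lie between two positive constants. By \eqref{eq:round},
\[
h(\tilde{\mathbf s}-\mathbf w|\Theta)\ge h(\mathbf w)+I([\mathbf s];\tilde{\mathbf s}-\mathbf w|\Theta)\ge N\ell-\kappa-O(1).
\]
Since $h(\mathbf s_0-\tilde{\mathbf s})\le N\ell+O(1)$, we obtain
\[
I(\mathbf u;\mathbf y_d)=h(\mathbf s_0-\tilde{\mathbf s}|\Theta)-h(\mathbf w-\tilde{\mathbf s}|\Theta)\le\kappa+O(1).
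\]

Use superposition coding \cite{EK}, with cloud centers $\mathbf u^n$ of rate $I(\mathbf u;\mathbf y_d)$ and satellites $\mathbf q^n$ of rate $I(\mathbf q;\mathbf y_d|\mathbf u)-\eta$. If the relays send the corresponding $\mathbf x_r^n$, the destination decodes both indices reliably. The total rate is $\Rm(P')-\eta$.

The source tells relay $k$ the cloud index, and the position of $q_k^n$ in the list of sequences whose conditional probability given $\mathbf u^n$ is at least $e^{-n(H(q_k|\mathbf u)+\eta)}$. A relay stays silent if its sequence is not listed or its codeword exceeds the power constraint. Both events have vanishing probability. The rate required by relay $k$ is
\[
I(\mathbf u;\mathbf y_d)+H(q_k|\mathbf u)+\eta\le\ell+2\kappa+O(1).
\]
Since $\mathbf G$ has rank $K$, zero forcing delivers the rate $\log(1+c'P_s)$ to all relays simultaneously. This suffices for large $c_2$. The relays transmit with a delay of one block.

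Finally, scaling an optimal covariance shows that $\Rm(P')\ge\Rm(P_r)-N\log(P_r/P')$. Let $\eta\to0$ and $P'\to P_r-c\delta^2$.
\end{IEEEproof}

\subsection{Polynomial Constellations}

Let $\mathcal B_d$ be the set of polynomials in $\tau$ variables with degree less than $d$ in each variable and coefficients in $\{0,\dots,2^d-1\}$. Then $|\mathcal B_d|=2^{d^{\tau+1}}$. Let $\mathcal D_d=\mathcal B_d-\mathcal B_d$. The values of these polynomials at $\lambda$ need not be spread evenly enough for Theorem \ref{th:scheme}. A sum of a bounded number of random dilates is.

\begin{lemma}\label{lem:count}
Let $\lambda$ be Diophantine. There is an integer $\nu=O(1)$ such that for every $d\ge1$ there are complex numbers $\xi_1,\dots,\xi_\nu$ of modulus $O(1)$ with
\begin{equation}\label{eq:count}
\sum_{\mathbf p\in\mathcal D_d^\nu}\exp\big(-J|\varphi(\mathbf p)|^2\big)\le e^{O(d^\tau)},
\end{equation}
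where $J=|\mathcal B_d|^\nu=2^{\nu d^{\tau+1}}$ and $\varphi(\mathbf p)=\sum_{a=1}^\nu\xi_ap_a(\lambda)$.
\end{lemma}

\begin{IEEEproof}
Elements of $\mathcal D_j$ have size at most $(\tau+1)j$. By \eqref{eq:dioph}, the nonzero ones satisfy $|p(\lambda)|>2r_j$, where $r_j=\exp(-cj^{\tau+1})$ for a suitable $c$. Thus a translate of $\mathcal B_j$ contains at most one $p$ with $|p(\lambda)|\le r_j$. For $1\le j\le d$, the set $\mathcal D_d$ is covered by $2^{d^\tau}|\mathcal B_d|/|\mathcal B_j|$ such translates. Hence at most $2^{\nu d^\tau}J2^{-\nu j^{\tau+1}}$ tuples $\mathbf p\in\mathcal D_d^\nu$ have $\max_a|p_a(\lambda)|\le r_j$. This also holds for $j=0$, with $r_0=\infty$.

Choose the $\xi_a$ independently from $\mathcal{CN}(0,1)$. The term of $\mathbf p$ in \eqref{eq:count} has mean $(1+J\sum_a|p_a(\lambda)|^2)^{-1}$. For $\mathbf p\ne0$, the number $\max_a|p_a(\lambda)|$ lies in $(r_{j+1},r_j]$ for some $0\le j<d$. The mean of the sum is therefore at most
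\[
1+2^{\nu d^\tau}\sum_{j\ge0}2^{-\nu j^{\tau+1}}e^{2c(j+1)^{\tau+1}}.
\]
The series converges for a large constant $\nu$. Apply Markov's inequality to the sum and to $\sum_a|\xi_a|^2$.
\end{IEEEproof}

\begin{theorem}[Sufficient source power]\label{th:ach}
There is a constant $c_3$ such that the following statements hold.
\begin{enumerate}
\item If $\lambda$ is Diophantine and $\log(P_s/P_r)\ge c_3\ell^{\tau/(\tau+1)}$, then $C=\Rm$.
\item If $\lambda$ is Diophantine, $m\ge0$, and $\log(P_s/P_r)\ge c_3(1+m^{\tau/(\tau+1)})$, then $C\ge\Rm-e^{-m}/P_r$.
\item If all $\lambda_i$ are algebraic and $P_s\ge c_3P_r$, then $C=\Rm$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We apply Theorem \ref{th:scheme}. In parts 1 and 3, we take $\mathbf q=\mathbf{Vs}$, $\delta=0$, and $\Theta$ constant.

\emph{Part 1.} Let $d$ be the least integer with $J\ge P_r$. Then $d=O(\ell^{1/(\tau+1)})$ and $\log J=\ell+O(d^\tau)$. Choose $c$ so that $|\varphi|\le e^{cd}$ on $\mathcal B_d^\nu$. Let $\mathbf p_1,\dots,\mathbf p_N$ be independent and uniform on $\mathcal B_d^\nu$, and put
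\[
s_i=\sqrt{P_r}\,e^{-cd}\varphi(\mathbf p_i).
\]
Each entry of $\mathbf V$ is $0$, $1$, or one of the $\lambda_j$. Thus $q_k$ is determined by $\nu$ polynomials with degree at most $d$ in each variable and integer coefficients in $[0,N2^d)$. It follows that
\[
H(q_k)\le\nu(d+1)^\tau\log(N2^d)=\ell+O(d^\tau).
\]
By \eqref{eq:count}, two independent copies of $[\sqrt J\varphi(\mathbf p_i)]$ agree with probability at most $e^{O(d^\tau)}/J$. Its entropy is therefore at least $\ell-O(d^\tau)$. Given $[s_i]$, it takes at most $e^{O(d^\tau)}$ values. Hence $H([\mathbf s])\ge N\ell-O(d^\tau)$, and Theorem \ref{th:scheme} applies with $\kappa=O(d^\tau)$.

\emph{Part 2.} Here the monomials serve as frequencies. Let $d\ge2$ be the least integer with $J\ge c_2e^m$, so that $d=O(1+m^{1/(\tau+1)})$. For $a\le\nu$ and a multi-index $j\in\{0,\dots,d-1\}^\tau$, put $\omega_{aj}=\sqrt J\xi_a\lambda^j$. Let $\delta=J^{-1/2}e^{-cd}$, with $c$ so large that $|\omega_{aj}|\delta\le2^{-d}$. Take $\mathbf s\sim\mathcal{CN}(0,P_r\mathbf I)$ and
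\[
q_k=\delta[\mathbf v_k\mathbf s/\delta],\qquad
\Theta_{iaj}=2\operatorname{Re}(\omega_{aj}s_i)+\zeta_{iaj}\pmod{2\pi}.
\]
The $\zeta_{iaj}$ are independent, with density on $[-\pi,\pi]$ proportional to the Jackson kernel $(\sin(2^{d-2}\theta)/\sin(\theta/2))^4$. This density is a trigonometric polynomial of degree less than $2^d$, and its second moment is $O(4^{-d})$.

Write $\mathbf s=\mathbf s'+\mathbf z$ with independent Gaussian terms and $\mathbf z\sim\mathcal{CN}(0,\mathbf I)$. Consider the density of $\Theta$ given $\mathbf s'$, relative to the uniform law. Index its Fourier coefficients by tuples of polynomials $(\mathbf p_1,\dots,\mathbf p_N)$. A coefficient vanishes unless every $\mathbf p_i$ lies in $\mathcal D_d^\nu$. Averaging over $\mathbf z$ shows that its modulus is at most $\prod_i\exp(-J|\varphi(\mathbf p_i)|^2)$. By Jensen's inequality, Parseval's identity and \eqref{eq:count}, the divergence of this conditional law from the uniform law is $O(d^\tau)$. Averaging over $\mathbf s'$ gives
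\begin{equation}\label{eq:unif}
I(\mathbf s';\Theta)+D(P_\Theta\|\mathrm{unif})=O(d^\tau).
\end{equation}
By \eqref{eq:round} and \eqref{eq:unif},
\[
H([\mathbf s]\,|\,\Theta)\ge H([\mathbf s])-H([\mathbf s]\,|\,\mathbf s')-I(\mathbf s';\Theta)\ge N\ell-O(d^\tau).
\]

Next fix $k$. Write each nonzero $v_{ki}$ as $\lambda^{e_i}$, where $e_i$ is zero or a unit multi-index. For $a\le\nu$ and $j\in\{0,\dots,d-2\}^\tau$, form the angles
\[
\tilde\Theta_{aj}=\sum_{i:\,v_{ki}\ne0}\Theta_{i,a,j+e_i}\pmod{2\pi}.
\]
They would be jointly uniform if $\Theta$ were uniform. Thus \eqref{eq:unif} and data processing give $h(\tilde\Theta)\ge-O(d^\tau)$. On the other hand, $\tilde\Theta_{aj}$ equals $2\operatorname{Re}(\omega_{aj}q_k)$ plus an error with second moment $O(4^{-d})$. Hence $h(\tilde\Theta_{aj}|q_k)\le-d\log2+O(1)$, and
\[
I(q_k;\Theta)\ge\nu(d-1)^\tau d\log2-O(d^\tau)=\log J-O(d^\tau).
\]
Since $H(q_k)\le\log(P_r/\delta^2)+O(1)=\ell+\log J+O(d)$, we get $H(q_k|\Theta)\le\ell+O(d^\tau)$. Theorem \ref{th:scheme} applies with $\kappa=O(d^\tau)$, and $c_2\delta^2\le e^{-m}$.

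\emph{Part 3.} Let $\omega_1,\dots,\omega_d$ be algebraic integers forming a basis of $\mathbb Q(\sqrt{-1},\lambda)$ over $\mathbb Q(\sqrt{-1})$, and put $b=\lceil P_r^{1/(2d)}\rceil$. Let $\mathcal A$ consist of the sums $\sum_ja_j\omega_j$ in which the real and imaginary parts of each $a_j$ lie in $\{0,\dots,b-1\}$. Then $\log|\mathcal A|=\ell+O(1)$.

The relative norm of a nonzero element of $\mathcal A-\mathcal A$ is a nonzero Gaussian integer, and all its conjugates are $O(b)$. Its modulus is therefore $\Omega(b^{1-d})$. Let the $s_i$ be independent and uniform on $c\sqrt{P_r}\,b^{-1}\mathcal A$, with $c$ so small that $|s_i|^2\le P_r$. The points of this set are $\Omega(1)$ apart, so $H([\mathbf s])\ge N\ell-O(1)$. Multiplication by $v_{ki}$ acts on the basis by a fixed matrix over $\mathbb Q(\sqrt{-1})$. Hence $q_k$ takes $O(b^{2d})$ values, and Theorem \ref{th:scheme} applies with $\kappa=O(1)$.
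\end{IEEEproof}

\section{The Source Power Threshold}

We now combine the two bounds.

\begin{theorem}[Threshold of $P_s$]\label{th:main}
Under the assumptions of Section II, there are constants $c_4,c_5>0$ such that the following statements hold for all sufficiently large $P_r$.
\begin{enumerate}
\item Let $\lambda$ be Diophantine, as it is for almost every $\mathbf H$. For $0\le\epsilon<1/P_r$ and $m=\min\{\ell,\log(1/(\epsilon P_r))\}$,
\[
c_4m^{\tau/(\tau+1)}-c_5\le\log\frac{P_s^*(P_r,\epsilon)}{P_r}\le c_5\big(m^{\tau/(\tau+1)}+1\big).
\]
\item If $\mathbb Q(\lambda)$ has transcendence degree $\tau_0\ge1$, then
\[
P_s^*(P_r,0)\ge P_r\exp\big(c_4\ell^{\tau_0/(\tau_0+1)}\big).
\]
\item If all $\lambda_i$ are algebraic, then $c_4P_r\le P_s^*(P_r,0)\le c_5P_r$.
\end{enumerate}
In particular, $P_s^*(P_r,0)=O(P_r)$ if and only if all cross ratios are algebraic.
\end{theorem}

\begin{IEEEproof}
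The upper bounds follow from Theorem \ref{th:ach}. In part 1, we use its first statement if $m=\ell$ and its second otherwise. The first statement of Theorem \ref{th:upper} gives $P_s^*(P_r,\epsilon)\ge c_1P_r$ whenever $\epsilon<1/P_r$. This completes part 3, and part 1 for bounded $m$.

Suppose that $\tau_0\ge1$ of the $\lambda_i$ are algebraically independent. Consider polynomials in these with degree less than $t$ in each variable and integer coefficients in $[0,2^{t/2}]$. They have at least $2^{t^{\tau_0+1}/2}$ distinct values, all in a disc of radius $e^{O(t)}$. Take the difference of two closest values. For every large $t$, this gives a polynomial $p$ of size at most $t$ with
\begin{equation}\label{eq:small}
0<\delta=|p(\lambda)|\le\exp(-ct^{\tau_0+1}).
\end{equation}
For part 2, take $t=\lceil\ell^{1/(\tau_0+1)}\rceil$, so that $\log\delta^{-2}=\Omega(\ell)$. By Theorem \ref{th:upper}, $C=\Rm$ requires $t\kappa=\Omega(\ell)$, which is the claim.

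For part 1 with large $m$, we have $\tau_0=\tau$. Take $t=\lfloor c'm^{1/(\tau+1)}\rfloor$. If $c'$ is small, \eqref{eq:dioph} gives $\delta^2>e^{-m}\ge\epsilon P_r$, while \eqref{eq:small} gives $\log\delta^{-2}=\Omega(m)$. Thus $C\ge\Rm-\epsilon$ implies $C>\Rm-\delta^2/P_r$, and Theorem \ref{th:upper} gives $t\kappa=\Omega(m)$.
\end{IEEEproof}

\begin{example}
With four relays and two destination antennas, $P_s^*(P_r,0)=P_r\exp(\Theta(\sqrt{\log P_r}))$ for almost every $\mathbf H$. In Example \ref{ex:four}, the ratio $P_s^*(P_r,0)/P_r$ is bounded for $\lambda=\sqrt2$, and is at least $e^{c\sqrt{\log P_r}}$ for $\lambda=\pi$.
\end{example}

\begin{remark}[DF with common and private messages]
In the scheme of \cite{KimChung}, extended to $K$ relays, each relay adds an independent private signal to a function of the common message. By \eqref{eq:stab}, reaching $\Rm$ requires $\mathbf x_r$ to lie in the range of $\mathbf{DV}$. This range contains no coordinate vector, so all private powers vanish. Every relay must then decode the whole message, which requires $P_s=\Omega(P_r^N)$. For almost every $\mathbf H$, Theorem \ref{th:ach} lowers this to $P_r^{1+o(1)}$.
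\end{remark}

\begin{remark}[Cut-set bound]
Take a white Gaussian source input and, independently, the optimal Gaussian relay input. The cut with the set $\mathcal S$ of relays on the destination side has value
\[
I(\mathbf x_s;\mathbf y_{r\mathcal S})+\Rm-I(\mathbf x_{r\mathcal S};\mathbf y_d).
\]
The first term is at least $|\mathcal S|\log(cP_s)$. The last is at most $|\mathcal S|(\ell+O(1))$, by the prior and posterior covariances of $\mathbf s_0$ in the proof of Theorem \ref{th:scheme}. The cut-set bound therefore equals $\Rm$ once $P_s\ge c'P_r$. If some cross ratio is transcendental, it is not tight over a range of source powers whose length in decibels tends to infinity with $P_r$.
\end{remark}

The bounds of \cite{KimChung} are built from arithmetic operations, logarithms, and maxima and minima over finitely many real parameters. The same holds for bounds evaluated with finitely many jointly Gaussian auxiliary vectors and finite time sharing. Every such expression is first-order definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$. None of them can be the capacity.

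\begin{corollary}
Let $\mathbf G=\mathbf I_4$, and let $\mathbf H$ be as in Example \ref{ex:four} with $2<\lambda<3$. The capacity, as a function of $(\lambda,P_s,P_r)$, is not definable in $\mathbb R_{\exp}$, even with real parameters.
\end{corollary}

\begin{IEEEproof}
The function $\Rm$ is definable. If $C$ were definable, so would be the set of $\lambda\in(2,3)$ for which there is a $b>0$ such that $C=\Rm$ whenever $P_r\ge b$ and $P_s=bP_r$. By Theorem \ref{th:main}, this is the set of algebraic numbers in $(2,3)$. By Wilkie's theorem \cite{Wilkie}, every subset of $\mathbb R$ definable in $\mathbb R_{\exp}$ is a finite union of points and intervals. A countably infinite set is not of this form.
\end{IEEEproof}

\section{Conclusion}

With two relays and a first hop of full rank, full cooperation costs a source power proportional to the relay power. With $K\ge N+2$ relays, $N\ge2$, and channels as in Section II, this remains true exactly when the second hop has algebraic cross ratios. For almost every second hop, we found the order of the necessary excess in decibels, both for reaching the multiple access cut and for approaching it within less than $1/P_r$.

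We have not determined the leading constant of this excess. For transcendental cross ratios that are not Diophantine, we have proved only a lower bound. First hops of rank less than $K$ are not covered by our codes.

\appendices
\section{Proof of Lemma \ref{lem:corr}}

Let $\mathbf Q$ attain $\Rm$, and put $\boldsymbol\Sigma=\mathbf I+\mathbf{HQH}^\dag$. The eigenvalues of $\boldsymbol\Sigma$ are $O(P_r)$. Their product is $\Omega(P_r^N)$, because $P_r\mathbf I$ is feasible. Hence each is $\Theta(P_r)$.

The problem is convex and strictly feasible. The Karush--Kuhn--Tucker conditions give a diagonal $\boldsymbol\Lambda\succeq0$ such that
\[
\boldsymbol\Gamma=\boldsymbol\Lambda-\mathbf H^\dag\boldsymbol\Sigma^{-1}\mathbf H\succeq0,\qquad
\boldsymbol\Gamma\mathbf Q=0,\qquad
\tr(\boldsymbol\Lambda\mathbf Q)=P_r\tr\boldsymbol\Lambda.
\]
Thus $\Lambda_{kk}\ge\mathbf h_k^\dag\boldsymbol\Sigma^{-1}\mathbf h_k=\Omega(1/P_r)$, and $P_r\tr\boldsymbol\Lambda=\tr(\boldsymbol\Sigma^{-1}\mathbf{HQH}^\dag)\le N$. So $\Lambda_{kk}=\Theta(1/P_r)$. Set $\mathbf D=(P_r\boldsymbol\Lambda)^{-1}\mathbf D_0$. Then $\mathbf F=\mathbf H(P_r\boldsymbol\Lambda)^{-1}\mathbf H^\dag\mathbf T_0^{-1}$, and part 1 follows.

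Next,
\[
\operatorname{range}\mathbf Q\subseteq\ker\boldsymbol\Gamma\subseteq\operatorname{range}(\boldsymbol\Lambda^{-1}\mathbf H^\dag)=\operatorname{range}(\mathbf{DV}).
\]
For large $P_r$, the matrix $\mathbf{HQH}^\dag$ has rank $N$, so these spaces coincide. Hence $\mathbf Q=\mathbf{DV}\mathbf K_0\mathbf V^\dag\mathbf D^\dag$ with $\mathbf F\mathbf K_0\mathbf F^\dag=\boldsymbol\Sigma-\mathbf I$. This gives part 2.

Finally, let $\bar{\mathbf Q}=\E[\mathbf{xx}^\dag]$. By concavity of $\log\det$,
\[
\log\det(\mathbf I+\mathbf H\bar{\mathbf Q}\mathbf H^\dag)\le\Rm+\tr\big((\boldsymbol\Lambda-\boldsymbol\Gamma)(\bar{\mathbf Q}-\mathbf Q)\big)\le\Rm-\E[\mathbf x^\dag\boldsymbol\Gamma\mathbf x].
\]
Since $\boldsymbol\Gamma\mathbf{DV}=0$ and $\mathbf H\mathbf x^\perp=0$, we have $\mathbf x^\dag\boldsymbol\Gamma\mathbf x=(\mathbf x^\perp)^\dag\boldsymbol\Lambda\mathbf x^\perp\ge c\|\mathbf x^\perp\|^2/P_r$. This proves part 3.

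\end{document}
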